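\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ar}{\mathcal{H}}
\newcommand{\Sg}{\mathcal{S}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\GL}{GL}

\title{Analyzing Hybrid Systems Using Finite Automata:\\
A Dichotomy for Bounded Variables and\\ Reversible Linear Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

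\begin{document}
\maketitle

\begin{abstract}
Akshay, Gastin and Krishna analyze timed systems by letting a finite automaton
check whether the constraints recorded along an abstract run are realizable.
We determine how far this idea extends to linear hybrid systems with bounded
variables. We group such systems by their \emph{architecture}: the finite set
of linear operations and guard expressions that they may use, with arbitrary
constants. Each architecture generates a semigroup of linear relations, whose
finiteness is decidable. For a fixed architecture with a finite semigroup,
realizability is regular, polyhedral forward analysis terminates, and
emptiness is in \textsc{PSpace}, or in \textsc{ExpTime} with a stack. If the
semigroup is infinite and the architecture contains the converse of each of
its operations, then realizability is not regular and emptiness with a stack
is undecidable.

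For systems that switch freely between constant rates, each usable in both
directions, we list the finite cases. Up to scaling, each independent part of
the matrix of guard slopes is the incidence matrix of a signed graph or the
transpose of one. Among these systems, finite bisimulations exist, and
emptiness with call by value is decidable, exactly when every part lies in
the family that contains timed automata.
\end{abstract}

\section{Introduction}

Linear hybrid automata~\cite{ACH95} combine a finite control with real
variables that evolve and are tested linearly. Their emptiness problem is
undecidable, and the decidable cases have been discovered one at a time. They
include timed automata~\cite{AD94}, initialized rectangular
automata~\cite{HKPV98}, timed automata with certain updates~\cite{BDFP04},
interrupt timed automata~\cite{BHS12} and weak singular
automata~\cite{KMT14}. The border is delicate. Adding one stopwatch to a timed
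automaton crosses it~\cite{HKPV98}, and guards on sums of clocks cross it at
three clocks~\cite{BD00,KLR26}. Recursive systems have been mapped in the same
way, case by case~\cite{TW10,KMT15}.

Akshay, Gastin and Krishna~\cite{AGK18} introduced a method that separates the
real variables from the rest of a timed system. They view an abstract run as a
graph carrying timing constraints. One tree automaton, independent of the
control structure, checks whether these constraints are \emph{realizable}.
Stacks and similar features are then handled through bounds on tree-width.
With Jug\'e, they later showed that realizability of linearly ordered timed
behaviors is definable in monadic second-order logic (MSO)~\cite{AGJK19}. The
conclusion of~\cite{AGK18} proposes hybrid automata and recursive hybrid
automata as further targets. This raises two questions. For which hybrid
systems is realizability a finite-state property? When it is not, can some
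other method decide emptiness?

We answer both questions for classes of systems with bounded variables that
are specified by a reversible \emph{architecture}. An architecture fixes the
linear operations that may be performed, the order in which they may occur,
and the linear expressions that may be tested. It leaves the control structure
and all constants free. It is \emph{reversible} if the converse of each
operation is also available. Guards and resets to intervals are their own
converses. So is evolution at a constant rate, provided that durations may be
negative or, equivalently, that the variables may be translated by constant
multiples of the rate.

Our first contribution is a dichotomy (Theorem~\ref{thm:main}). Erase all
constants, so that each tested expression is either required to vanish or left
free. The operations then become linear relations, which generate a semigroup.
If this semigroup is finite, a finite automaton checks realizability. The
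classical polyhedral forward analysis~\cite{ACH95} then terminates, and the
method of~\cite{AGK18} applies to every MSO-definable class of behaviors of
bounded tree-width. If the semigroup is infinite and the architecture is
reversible, emptiness is undecidable with a single stack. It is also
undecidable without a stack if the system has two independent copies of the
variables. Thus, for pushdown systems over reversible architectures, the
automata-based method succeeds whenever any method does. One can decide which
case holds.

Our second contribution makes the border explicit for constant-rate systems
(Theorem~\ref{thm:rates}). Take any finite set of rational rates spanning the
state space and any finite set of rational guard expressions, and tabulate the
slope of each expression along each rate. The semigroup is finite exactly when
every connected block of this matrix can be scaled to have entries $0,\pm1$,
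with at most two nonzero entries in each row or at most two in each column. We
call these the \emph{potential} and \emph{flow} types. Timed automata with
diagonal guards have potential type, and the flow type is its transpose.

Our third contribution separates the two types (Theorem~\ref{thm:value}). A
constant-rate architecture has finite bisimulations exactly when all its
blocks have potential type. The same condition characterizes decidability of
recursion in which a call may pass all variables by value. The remaining flow
architectures can therefore be analyzed through realizability, although no
region construction exists for them.

The undecidability results concern the full class of systems over an
architecture. They do not apply to subclasses that restrict the constants, for
example by allowing resets only to zero, or only the one-sided bounds that
define a rectangular flow. Remark~\ref{rem:sharp} shows that the dichotomy
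fails if we drop reversibility, the bounds on the variables, or both the stack
and the second copy.

Several ideas come from earlier work. Finiteness of a monoid of matrices is a
known source of decidability for affine counter systems~\cite{FL02}, and
Blondin and Raskin classify reachability in affine vector addition systems by
the matrices allowed~\cite{BR20}. Here we need relations in place of matrices,
because a duration chosen in one step may be determined by a much later guard.
Our Lemma~\ref{lem:burnside} adapts to relations the rank argument for matrix
semigroups of McNaughton and Zalcstein~\cite{MZ75}; see also~\cite{MS77}. The
link between elementary vectors and denominators of vertices is standard in
linear programming~\cite{ENV22}, as is counting vertices through edge
directions~\cite{GS93}. Deriving undecidability from repeated equality tests
goes back to~\cite{HH70}. Potential constraints are the octagonal constraints
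of~\cite{Min06}. Decidable hybrid systems without finite bisimulations were
already known among rectangular automata~\cite{HKPV98,HMR05}. We are not aware
of an earlier classification covering arbitrary rates and guard expressions.

\section{Words for behaviors of hybrid systems}

\subsection{Preliminaries: linear relations}

A \emph{linear relation} on $\RR^d$ is a subspace
$A\subseteq\RR^d\times\RR^d$. All subspaces and linear forms in this paper are
defined over $\QQ$. We write $xAy$ for $(x,y)\in A$ and $A^{-1}$ for the
converse of $A$. Products are read from left to right: $x(AB)z$ if $xAy$ and
$yBz$ for some $y$. The domain, kernel, image and indeterminacy of $A$ are
\begin{align*}
\dom A&=\{x\mid \exists y\ xAy\}, & \ker A&=\{x\mid xA0\},\\
\im A&=\{y\mid \exists x\ xAy\}, & \ind A&=\{y\mid 0Ay\}.
\end{align*}
The relation induces an isomorphism
$[A]\colon\dom A/\ker A\to\im A/\ind A$, and it is determined by these four
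subspaces together with $[A]$. The dimension of the two quotients is the
\emph{rank} of $A$. Directly from the definitions,
\begin{align*}
&\ker A\subseteq\ker AB\subseteq\dom AB\subseteq\dom A,\\
&\ind B\subseteq\ind AB\subseteq\im AB\subseteq\im B.
\end{align*}
Hence the rank of a product is at most the rank of each factor. If $A$, $B$
and $AB$ have the same rank, then $AB$ has the domain and kernel of $A$ and
the image and indeterminacy of $B$. In that case we define the isomorphism
\[
\theta(A,B)=[B]^{-1}\circ[AB]\colon\ \dom A/\ker A\to\dom B/\ker B .
\]

\begin{lemma}\label{lem:chain}
Suppose that $A_1,\dots,A_m$ and all the products $A_iA_{i+1}$ have rank $k$.
Then $A_1\cdots A_m$ has rank $k$, the domain and kernel of $A_1$, and the
image and indeterminacy of $A_m$. Moreover,
\[
[A_1\cdots A_m]=[A_m]\circ\theta(A_{m-1},A_m)\circ\dots\circ\theta(A_1,A_2).
\]
\end{lemma}

\begin{proof}
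We have $x(AB)z$ iff the coset $\{y\mid xAy\}\in\im A/\ind A$ meets the coset
$\{y\mid yBz\}\in\dom B/\ker B$. So $AB$ is the inverse image, under two
surjections, of the relation ``the cosets meet'', and it has the rank of that
relation. In particular its rank depends on $A$ only through $\im A$ and
$\ind A$. By induction, $A_1\cdots A_m$ has the rank of $A_{m-1}A_m$, which is
$k$. The inclusions above give its four subspaces.

Now let $x_0A_1x_1A_2\cdots A_mx_m$. From $x_{i-1}(A_iA_{i+1})x_{i+1}$ and
$x_iA_{i+1}x_{i+1}$ we see that $\theta(A_i,A_{i+1})$ maps the class of
$x_{i-1}$ to the class of $x_i$. The formula follows.
\end{proof}

\subsection{Architectures and realizability}

Fix a number $d$ of variables and a finite set of \emph{modes}.

\begin{definition}
An \emph{operation} is a tuple $(q,L,O,q')$, where $q,q'$ are modes, $L$ is a
linear relation on $\RR^d$, and $O$ is a finite set of linear forms on
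$\RR^d\times\RR^d$ containing the $2d$ coordinates. It is a \emph{restart} if
$L=\RR^d\times\RR^d$ and $O$ consists of the coordinates. An
\emph{architecture} $\Ar$ is a finite set of operations containing a restart
for each pair of modes.

The \emph{converse} of an operation is obtained by exchanging $q$ with $q'$,
and exchanging the two arguments of $L$ and of each form in $O$. An
architecture is \emph{reversible} if it is closed under converse, forms being
identified up to nonzero scalars.
\end{definition}

The relation $L$ links the valuation $x$ before the operation to the valuation
$x'$ after it. The set $O$ lists the expressions that may be compared with
constants. A restart forgets the valuation, and so cuts a run into independent
parts.

\begin{definition}
A \emph{step} of $\Ar$ is an operation $(q,L,O,q')\in\Ar$ together with a
bounded interval $I_g$ for each $g\in O$. Intervals have rational endpoints
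and may be open, closed or half-open. The step \emph{leads} from $(q,x)$ to
$(q',x')$ if $xLx'$ and $g(x,x')\in I_g$ for all $g\in O$.

A \emph{realization} of a word of steps $w=\sigma_1\cdots\sigma_n$ is a
sequence $(q_0,x_0),\dots,(q_n,x_n)$ in which $\sigma_i$ leads from
$(q_{i-1},x_{i-1})$ to $(q_i,x_i)$. The word is \emph{realizable} if it has a
realization. We write $\Post(w)$ for the set of last elements of its
realizations.
\end{definition}

A \emph{finite-state system} over $\Ar$ is a finite automaton whose letters
are steps of $\Ar$. A \emph{pushdown system} over $\Ar$ is a pushdown
automaton with such letters. The \emph{emptiness problem} asks whether the
system accepts no realizable word. Constants are written in binary. In a
system over \emph{two copies} of $\Ar$, each letter is a step tagged $1$ or
$2$, and a word is realizable if both of its tagged subsequences are.

\begin{example}\label{ex:ops}
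A guard is an operation in which $L$ is the identity. A reset of the $j$th
variable to an interval uses the relation that preserves all other
coordinates. Evolution at rate $r\neq0$ uses
$L=\{(x,x+tr)\mid x\in\RR^d,\ t\in\RR\}$, with the duration $t$ among the
forms. A convex invariant only needs to be checked at both ends of an
evolution. These three relations are symmetric. A linear assignment uses the
graph of a linear map, whose converse has to be added for reversibility.

Modes express restrictions on the order of operations. For initialization in
the sense of~\cite{HKPV98}, take one mode per rate and let each change of mode
reset the variables whose rate changes.

Durations may be negative. An evolution with duration in $J\subseteq[-K,K]$ is
the translation $x:=x-Kr$ followed by an evolution with duration in
$J+K\subseteq[0,2K]$. Our undecidability results therefore also hold with
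forward time, if constant translations are allowed as updates.
\end{example}

\subsection{The semigroup of an architecture}

Given an operation $(q,L,O,q')$ and a subset $Z\subseteq O$, the corresponding
\emph{pinned operation} is the triple
\[
\bigl(q,\ \{(x,x')\in L\mid g(x,x')=0\text{ for all }g\in Z\},\ q'\bigr).
\]
Triples are multiplied when their modes match:
$(q,A,q')(q',B,q'')=(q,AB,q'')$. The \emph{semigroup} $\Sg(\Ar)$ is the set of
all nonempty products of pinned operations of $\Ar$. We usually omit the modes
from the notation. An element of the form $(q,A,q)$ is a \emph{loop}.

\begin{theorem}\label{thm:main}
For a reversible architecture $\Ar$, the following are equivalent.
\begin{enumerate}
\item The semigroup $\Sg(\Ar)$ is finite.
\item For every finite set $\Sigma$ of steps, there are finitely many sets
$\Post(w)$ with $w\in\Sigma^*$.
\item For every finite set $\Sigma$ of steps, the set of realizable words in
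$\Sigma^*$ is regular, or equivalently MSO-definable.
\item Emptiness is decidable for pushdown systems over $\Ar$.
\item Emptiness is decidable for finite-state systems over two copies of
$\Ar$.
\end{enumerate}
For arbitrary architectures, reversible or not, condition~(1) is decidable and
implies (2)--(5). For each fixed $\Ar$ satisfying~(1), emptiness is in
\textsc{PSpace} for finite-state systems and in \textsc{ExpTime} for pushdown
systems.
\end{theorem}

Section~\ref{sec:finite} treats finite semigroups. Section~\ref{sec:infinite}
treats infinite ones and completes the proof.

\section{Automata for realizability}\label{sec:finite}

In this section $\Ar$ is a fixed architecture with $\Sg(\Ar)$ finite. We bound
the complexity of the sets $\Post(w)$ independently of the length of $w$.

Consider a sequence of operations $(q_{i-1},L_i,O_i,q_i)$ with
$1\le i\le n$. Let $W$ be the vector space of sequences $s=(x_0,\dots,x_n)$
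such that $x_{i-1}L_ix_i$ for all $i$. An \emph{observation} is a pair
$a=(i,g)$ with $g\in O_i$. It defines the linear form $a(s)=g(x_{i-1},x_i)$ on
$W$. Since the coordinates are observed, these forms span the dual of $W$. For
a set $Z$ of observations, let $W_Z$ be the subspace on which they all vanish.
A nonzero vector is \emph{elementary} if it spans some $W_Z$.

\begin{lemma}\label{lem:ratios}
There is a finite set $C\subseteq\QQ$, depending only on $\Ar$, such that
$b(s)/a(s)\in C$ for every sequence of operations, every elementary vector
$s$, and all observations $a,b$ with $a(s)\ne0$.
\end{lemma}

\begin{proof}
Let $s$ span $W_Z$, and pin each operation according to $Z$. Let $i\le j$ be
the positions of the two observations. Suppose that $i<j$. Multiply the pinned
operations over the five ranges $[1,i-1]$, $\{i\}$, $[i+1,j-1]$, $\{j\}$ and
$[j+1,n]$. This gives relations $A_1,\dots,A_5$, each of which belongs to
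$\Sg(\Ar)$ or is the identity. The projection of $W_Z$ to
$(x_{i-1},x_i,x_{j-1},x_j)$ is defined by
\[
x_{i-1}\in\im A_1,\qquad x_{i-1}A_2x_iA_3x_{j-1}A_4x_j,\qquad
x_j\in\dom A_5 .
\]
It is a rational line, and there are finitely many possibilities for it. This
line and the two observed forms determine $b(s)/a(s)$. The case $i=j$ is the
same with three ranges.
\end{proof}

Let $\Delta$ be a common denominator of $C$. Multiplying all endpoints of
intervals by a positive integer only rescales the realizations. So we may
assume that a given finite set of steps has integer endpoints, at a polynomial
cost in size.

\begin{proposition}\label{prop:post}
There is a constant $c$, depending only on $\Ar$, with the following property.
Let $w$ be a nonempty realizable word whose endpoints are integers in
$[-M,M]$. Then the set of valuations in $\Post(w)$ is a union of relative
interiors of faces of a polytope. This polytope has at most $c$ vertices, all
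in $\frac1\Delta\ZZ^d\cap[-M,M]^d$.
\end{proposition}

\begin{proof}
Let $X^\circ\subseteq W$ be the set of realizations of $w$. Let $X$ be the
polytope obtained by closing all intervals, and put $\pi(s)=x_n$. We show that
$\pi(X)$ has the required properties.

\emph{Denominators.} Let $s$ be a vertex of $X$. Among the observations that
take an endpoint value at $s$, choose a basis $B$ of the dual of $W$. Let
$(s_a)_{a\in B}$ be the dual basis. Each $s_a$ spans $W_{B\setminus\{a\}}$ and
satisfies $a(s_a)=1$. By Lemma~\ref{lem:ratios}, its coordinates belong to
$C$. Since $s=\sum_{a\in B}a(s)s_a$ and each $a(s)$ is an integer, the
coordinates of $s$ belong to $\frac1\Delta\ZZ$. Every vertex of $\pi(X)$ is
the image of a vertex of $X$.

\emph{Number of vertices.} The direction of an edge of $X$ spans $W_Z$, where
$Z$ is the set of observations that are constant on the edge. It is thus
elementary. By Lemma~\ref{lem:ratios}, its image under $\pi$ is a multiple of
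one of finitely many vectors $u_1,\dots,u_h$ that depend only on $\Ar$. Every
edge of $\pi(X)$ is parallel to the image of an edge of $X$, hence to some
$u_i$. Each vertex of $\pi(X)$ is the unique maximizer of some linear form
$f$, and this holds iff $f$ decreases strictly along all edges leaving the
vertex. So the signs of $f(u_1),\dots,f(u_h)$ determine the vertex, and we can
take $c=3^h$.

\emph{Strict constraints.} The set $X^\circ$ is obtained from $X$ by deleting
some faces. Let $E$ be a face of $\pi(X)$, and consider the face
$F=X\cap\pi^{-1}(E)$ of $X$. If $F$ is contained in a deleted face, then $E$
misses $\pi(X^\circ)$. Otherwise no deleted face meets the relative interior
of $F$. That interior then lies in $X^\circ$, and $\pi$ maps it onto the
relative interior of $E$.
\end{proof}

\begin{corollary}\label{cor:upper}
Conditions (2)--(5) of Theorem~\ref{thm:main} hold for $\Ar$, with the stated
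complexity bounds.
\end{corollary}

\begin{proof}
The set $\Post(w\sigma)$ is determined by $\Post(w)$ and $\sigma$. So the sets
$\Post(w)$ are the states of a deterministic automaton for realizability, in
which the nonempty sets are accepting. By Proposition~\ref{prop:post}, each
state other than the initial one and the empty one is described by a mode, at
most $c$ vertices and a set of faces. This takes $O(\log(M+2))$ bits, so there
are $(M+2)^{O(1)}$ states. A successor is computed in polynomial time, by
eliminating $d$ variables from a linear formula with a bounded number of
atoms.

For a finite-state system we explore the product with this automaton on the
fly, in polynomial space. For two copies we use two such automata. For a
pushdown system the product is a pushdown automaton of exponential size, whose
emptiness is decidable in time polynomial in that size.
\end{proof}

The automaton depends on the steps but not on the control structure. We can
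therefore complete the scheme of~\cite{AGK18}. A \emph{behavior graph} is a
word of steps with its successor edges and finitely many further edge
relations, such as those matching pushes with pops or sends with receives.

\begin{corollary}
If $\Sg(\Ar)$ is finite, one can decide, given a finite set of steps, an MSO
sentence $\varphi$ and an integer $k$, whether some behavior graph of
tree-width at most $k$ satisfies $\varphi$ and carries a realizable word.
\end{corollary}

\begin{proof}
Translate the automaton for realizability into MSO and take the conjunction
with $\varphi$. Satisfiability of MSO on graphs of tree-width at most $k$ is
decidable~\cite{CE12}.
\end{proof}

This covers, for example, systems with several stacks and a bounded number of
rounds or phases~\cite{MP11}.

\section{Undecidability for infinite semigroups}\label{sec:infinite}

We first extract from an infinite semigroup a single loop of infinite order.
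Reversibility then lets us compare the number of forward iterations of this
loop with the number of backward ones.

We use two classical facts. The order of an element of finite order in
$\GL_k(\QQ)$ is bounded by a computable function of $k$, since its eigenvalues
are roots of unity of degree at most $k$. A complex linear group of bounded
exponent is finite, by a theorem of Burnside~\cite[\S36]{CR62}. Consequently,
a subgroup of $\GL_k(\QQ)$ whose elements all have finite order is finite.

\begin{lemma}\label{lem:burnside}
If $\Sg(\Ar)$ is infinite, it contains a loop whose powers are pairwise
distinct.
\end{lemma}

\begin{proof}
Suppose that every loop has finitely many distinct powers. We show by
descending induction on $k$ that the set $\Sg_k$ of elements of rank at least
$k$ is finite. The set $\Sg_{d+1}$ is empty. Assume that $\Sg_{k+1}$ is
finite. Let $F$ be the finite set of elements of rank $k$ that are either a
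pinned operation or the product of an element of $\Sg_{k+1}$ and a pinned
operation.

Take a product of pinned operations that has rank $k$. All its factors have
rank at least $k$. By repeatedly removing the shortest prefix of rank $k$, we
write it as $A_1\cdots A_mB$, where $A_i\in F$ and $B$ is absent or belongs to
$\Sg_{k+1}$. It suffices to show that there are finitely many products
$A_1\cdots A_m$ of rank $k$.

Form a graph on $F$ with an arc $A\to A'$, labeled $\theta(A,A')$, whenever
$AA'$ is defined and has rank $k$. Label paths by composition. Each of our
products follows a path. By Lemma~\ref{lem:chain}, it is determined by the two
ends of the path and its label.

Let $A_1\to\dots\to A_m\to A_1$ be a closed path with label $\theta$. Then
$T=A_1\cdots A_m$ is a loop, and Lemma~\ref{lem:chain} gives
$[T^nA_1]=[A_1]\circ\theta^n$ for all $n\geq1$. Since $T$ has finitely many
powers, $\theta$ has finite order. The labels of the closed paths at $A_1$
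therefore form a subgroup of $\GL_k(\QQ)$ whose elements have finite order.
This group is finite.

Finally, every path is a concatenation of at most $|F|$ closed paths and fewer
than $|F|$ arcs: go to the last visit of the current vertex, take one arc, and
repeat. So there are finitely many labels.
\end{proof}

Let $A$ be a loop. The four subspaces of $A^n$ vary monotonically with $n$,
and each stays constant once it repeats. After replacing $A$ by a computable
power, we may assume that all its powers have the same four subspaces. Put
$D=\dom A$, $N=\ker A$ and $\theta=\theta(A,A)\in\GL(D/N)$. By
Lemma~\ref{lem:chain},
\begin{equation}\label{eq:powers}
[A^n]=[A]\circ\theta^{n-1}\qquad(n\ge1).
\end{equation}
Thus the powers of the loop are pairwise distinct iff $\theta$ has infinite
order, which is decidable.

For a word of steps $\beta$ over a reversible architecture, let $\bar\beta$ be
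the reversed word in which each operation is replaced by its converse, with
the corresponding intervals. Its realizations are those of $\beta$ read
backwards.

\begin{lemma}\label{lem:compare}
Let $\Ar$ be reversible with $\Sg(\Ar)$ infinite. There are a mode $q$, steps
$\alpha,\omega$ and a word of steps $\beta$ such that, for all $n,m\ge0$,
\[
\alpha\,\beta^n\,\bar\beta^m\,\omega\text{ is realizable}\iff n=m,
\]
and every realization of such a word begins and ends in $(q,0)$.
\end{lemma}

\begin{proof}
Take a loop $(q,A,q)$ from Lemma~\ref{lem:burnside}, normalized as above, so
that $\theta$ has infinite order. Write $\hat x$ for the class in $D/N$ of a
vector $x\in D$. By reversibility, $T=A^2A^{-1}$ and its converse are loops at
$q$. By~\eqref{eq:powers},
\begin{equation}\label{eq:T}
xTy\iff x,y\in D\text{ and }\hat y=\theta\hat x .
\end{equation}

The space $D$ is spanned by its nonzero rational vectors of minimal support.
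If $x$ is such a vector, every vector of $D$ whose support is contained in
that of $x$ is a multiple of $x$. Choose finitely many of these vectors whose
classes form a basis of $D/N$, and call this set $U$.

In both cases below we choose a box $B\subseteq\RR^d$. The step $\alpha$ is
the restart from $(q,0)$ to $\{q\}\times B$, and $\omega$ is the restart from
$\{q\}\times B$ to $(q,0)$.

\smallskip\noindent
\emph{Case 1: for some $x\in U$, the lines $\RR\,\theta^i\hat x$, $i\in\ZZ$,
are pairwise distinct.}
Changing the sign of $x$ if necessary, choose $j$ with $x_j>0$. Let $B$
consist of the vectors $y\in[-1,1]^d$ that vanish outside the support of $x$
and satisfy $y_j>0$. Every element of $B\cap D$ is a positive multiple of $x$.
Write $T$ as a product of pinned operations. Let $\beta$ be the corresponding
word, with the interval $\{0\}$ for pinned forms and $[-1,1]$ for all others.

Suppose that $\alpha\beta^n\bar\beta^m\omega$ is realizable and $n+m\ge1$. Let
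$y$ be the valuation after $\alpha$ and $y'$ the one before $\omega$.
By~\eqref{eq:T}, both lie in $B\cap D$ and $\hat y'=\theta^{n-m}\hat y$. So
$\theta^{n-m}$ fixes the line $\RR\hat x$, and $n=m$.

Conversely, since $x\in\dom T^n$, some sequence of valuations starts in $x$
and follows the pinned operations of $T$ a total of $n$ times. Multiply it by
a sufficiently small $\varepsilon>0$. It then starts in $B$ and realizes
$\beta^n$. Following it backwards realizes $\bar\beta^n$ and returns to $B$.

\smallskip\noindent
\emph{Case 2: there is no such $x$.}
Then for some $p\ge1$ all the vectors $\hat x$ with $x\in U$ are eigenvectors
of $\theta^p$. They form a basis and $\theta^{2p}$ is not the identity, so one
of them has a real eigenvalue $\mu$ with $|\mu|\ne1$. Exchanging $T$ with
$T^{-1}$ if necessary, we have $\theta^p\hat x=\mu\hat x$ with $0<|\mu|<1$.
Let $B=\{x\}$.

Write $T^p$ as a product of pinned operations. By~\eqref{eq:T}, some sequence
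$s$ of valuations follows them from $x$ to $\mu x$. Let $K$ be an integer
bounding the absolute values of all observations of $s$. Let $\beta$ be the
corresponding word, with the interval $\{0\}$ for pinned forms and $[-K,K]$
for all others.

If $\alpha\beta^n\bar\beta^m\omega$ is realizable, then
$\hat x=\theta^{p(n-m)}\hat x=\mu^{n-m}\hat x$, so $n=m$. Conversely, the
sequences $s,\mu s,\dots,\mu^{n-1}s$ join to a realization of $\beta^n$
starting in $x$. Following it backwards realizes $\bar\beta^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:upper} shows that (1) implies (2)--(5) and gives the
complexity bounds. Its first two sentences also show that (2) implies (3). To
decide~(1), enumerate the products of pinned operations by increasing length.
Stop when the set obtained is closed under multiplication by pinned
operations, or when it contains a loop with pairwise distinct powers. Both
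tests are effective, and by Lemma~\ref{lem:burnside} one of them eventually
succeeds.

Now let $\Ar$ be reversible with $\Sg(\Ar)$ infinite, and apply
Lemma~\ref{lem:compare}. The words $\alpha\beta^n$ are pairwise distinguished
by suffixes, so (3) fails.

For (4), encode the two counters of a Minsky machine by the number
$z=2^a3^b$, initially $1$. An instruction either multiplies $z$ by
$k\in\{2,3\}$, or branches on whether $k$ divides $z$ and divides by $k$ if it
does. Halting is undecidable for these programs~\cite{Min67}. Our pushdown
system keeps $z$ in unary on its stack. To execute an instruction that changes
$z$ to $n$, it reads $\alpha$ and then empties the stack while reading
$\beta^n$. This needs only finite control: it guesses whether $k$ divides $z$,
reads $k$, one, or one in $k$ copies of $\beta$ per popped symbol as
appropriate, and verifies the guess at the bottom of the stack. Next it reads
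$\bar\beta^m$ for an arbitrary $m$ while pushing $m$ symbols, and finally it
reads $\omega$. It accepts at the halting instruction.

Each block $\alpha\beta^n\bar\beta^m\omega$ begins and ends in $(q,0)$. So the
word read is realizable iff $m=n$ in every block, that is, iff the simulation
is faithful. The system accepts a realizable word iff the program halts, and
(4) fails.

For (5), the second copy replaces the stack. Pushing $m$ symbols on the empty
stack becomes reading $\alpha\beta^m$ in that copy. Emptying the stack while
counting $z$ symbols becomes reading $\bar\beta^z\omega$. We empty it once
more on halting. By Lemma~\ref{lem:compare}, realizability forces $z=m$ each
time, so (5) fails as well.
\end{proof}

\begin{remark}\label{rem:sharp}
Each restriction in Theorem~\ref{thm:main} is needed. The following examples
have one mode and include the restart.

\emph{Reversibility.} With $d=1$ and the operation $x'=2x$, the semigroup is
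infinite. If all endpoints are integers in $[-M,M]$, then $\Post(w)$ is an
interval with such endpoints for every nonempty realizable $w$. So (2)--(5)
hold.

\emph{The stack or second copy.} Add the converse $x'=x/2$. Between restarts
we have $x=0$ or $x=\pm u2^k$, where the sign and $u\in[1,2)$ are fixed. Only
the position of $u$ relative to the mantissas of the finitely many constants
matters. The exponent $k$ is incremented, decremented and compared with
constants. So finite-state emptiness reduces to emptiness of one-counter
automata and is decidable, although the semigroup is infinite.

\emph{Bounds.} Two variables that evolve separately generate a finite
semigroup. With unbounded intervals they would simulate two counters.
\end{remark}

\section{Constant-rate hybrid systems}

Let $R$ be a finite set of nonzero rational vectors spanning $\RR^d$, called
\emph{rates}. Let $G$ be a finite set of nonzero rational linear forms on
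$\RR^d$ containing the coordinates, called \emph{guard forms}. As intervals
are arbitrary, we may assume that no two rates and no two guard forms are
proportional. For systems with a fixed rational initial valuation the spanning
assumption is harmless, since we can restrict to the affine space that the
rates can reach.

The \emph{constant-rate architecture} $\Ar(R,G)$ has one mode, the restart,
and an evolution $x'=x+tr$ for each $r\in R$. This evolution observes $t$, as
well as $\ell(x)$ and $\ell(x')$ for all $\ell\in G$. The architecture is
reversible. A guard is an evolution of duration $0$. Resets of $x_j$ to
intervals are obtained by including the unit vector $e_j$ in $R$.

The \emph{slope matrix} $P\in\QQ^{G\times R}$ is given by $P_{\ell r}=\ell(r)$.
The \emph{graph} of a matrix joins a row and a column when their common entry
is nonzero. Its connected components define the \emph{blocks} of the matrix.
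To \emph{scale} a matrix is to multiply rows and columns by nonzero rationals.
This only changes the units of guard forms and durations.

\begin{definition}
A block has \emph{potential type} if it can be scaled to a matrix over
$\{0,\pm1\}$ with at most two nonzero entries in each row. It has \emph{flow
type} if its transpose has potential type.
\end{definition}

In the potential type, every guard form reads a signed sum of at most two
accumulated durations. In the flow type, every rate changes at most two guard
forms, by equal or opposite amounts.

\begin{theorem}\label{thm:rates}
The semigroup of $\Ar(R,G)$ is finite if and only if every block of the slope
matrix has potential type or flow type. This condition can be checked in
polynomial time, and it is equivalent to each of the conditions in
Theorem~\ref{thm:main}.
\end{theorem}

\begin{example}
Let $d\ge2$. Bounded clocks with diagonal guards correspond to
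$R=\{(1,\dots,1),e_1,\dots,e_d\}$ and $G=\{x_i,\ x_i-x_j\}$, which has
potential type. The rates $e_i$ and $e_i\pm e_j$ with guards on single
variables have flow type but not potential type. Three stopwatches that may
run in any combination have neither type. The same holds for two resettable
clocks with the guard form $x_1+x_2$. So the decidability of two-clock
automata with additive guards~\cite{BD00} does not extend to pushdown systems
over the full architecture.
\end{example}

We work with an arbitrary rational matrix $P$, with columns $P_r$ and column
space $V$. On $V$, the \emph{move} along $r$ is the relation
$\{(v,v+tP_r)\mid v\in V,\ t\in\RR\}$, and the \emph{pin} of $\ell$ is
$\{(v,v)\mid v\in V,\ v_\ell=0\}$. We call $P$ \emph{wild} if the moves and
pins generate infinitely many relations. Scaling preserves this property.

For a slope matrix, $x\mapsto(\ell(x))_{\ell\in G}$ identifies $\RR^d$ with
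$V$. Moves and pins are then pinned operations. Conversely, every pinned
operation is the identity or a product of moves and pins, since the restart
relation is the product of all moves. So $P$ is wild iff $\Sg(\Ar(R,G))$ is
infinite.

\subsection{Potentials and flows}

\begin{lemma}\label{lem:tame}
If every block of $P$ has potential type or flow type, then $P$ is not wild.
\end{lemma}

\begin{proof}
The column space is the direct sum of those of the blocks, and each generator
acts on one summand. So it suffices to consider one block, scaled as in the
definition.

Call a relation \emph{simple} if it is defined by equations $u=\pm u'$ between
coordinates of its two arguments. This includes $u=0$, written $u=-u$. A
variable can be eliminated from such equations by substitution, so products of
simple relations are simple. In a fixed dimension there are finitely many
simple relations.

Suppose that $P$ has potential type, and write $v=P\tau$ with $\tau\in\RR^R$.
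The move along $r$ lifts to the relation given by $\tau'_s=\tau_s$ for all
$s\ne r$. The pin of $\ell$ lifts to the relation given by $\tau'=\tau$ and
$(P\tau)_\ell=0$. Both are simple. A sequence of vectors following given moves
and pins can be lifted step by step. So every product of moves and pins is the
image under $P\times P$ of a simple relation.

Suppose that $P$ has flow type. Extend the moves and pins to $\RR^G$ by the
same formulas. They preserve $V$, so it suffices to bound the number of
products of the extended relations. For a linear relation $A$, put
\[
A^\perp=\{(y,y')\mid y\cdot v=y'\cdot v'\text{ whenever }vAv'\}.
\]
This relation determines $A$, and $(AB)^\perp=A^\perp B^\perp$. The inclusion
$\supseteq$ is immediate. For the other one, let $(y,y'')\in(AB)^\perp$. On
tuples with $vAu$ and $u'Bv''$, the form $y\cdot v-y''\cdot v''$ vanishes
whenever $u=u'$. It therefore equals $y'\cdot(u-u')$ for some $y'$, which
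gives $yA^\perp y'B^\perp y''$.

For the move along $r$, the relation $A^\perp$ is given by $y'=y$ and
$y\cdot P_r=0$. For the pin of $\ell$, it is given by $y'_k=y_k$ for all
$k\ne\ell$. Both are simple, so there are finitely many products.
\end{proof}

\subsection{All other matrices are wild}

If $P_{\ell r}\ne0$, the move along $r$ followed by the pin of $\ell$ is a
linear map on $V$. We describe it as \emph{moving along $r$ until $\ell$
vanishes}. The \emph{gain} of a cycle
$\ell_1,r_1,\ell_2,\dots,\ell_k,r_k,\ell_{k+1}=\ell_1$ in the graph of $P$ is
\[
\gamma=\prod_{j=1}^k\bigl(-P_{\ell_{j+1}r_j}/P_{\ell_jr_j}\bigr).
\]
It is unchanged by scaling. If $P_{\rho c}\ne0$, the \emph{pivot} of $P$ on
$(\rho,c)$ is the matrix with entries
$P_{\ell r}-P_{\ell c}P_{\rho r}/P_{\rho c}$, for $\ell\ne\rho$ and $r\ne c$.

\begin{lemma}\label{lem:wild}
The matrix $P$ is wild in each of the following cases.
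\begin{enumerate}
\item[(a)] Some cycle has gain $\gamma$ with $|\gamma|\ne1$.
\item[(b)] Two nonproportional rows and two nonproportional columns meet in a
singular $2\times2$ matrix without zero entries.
\item[(c)] Some pivot of $P$ is wild.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A chord splits a cycle into two shorter cycles whose absolute gains
multiply to that of the cycle. So we may assume that there is no chord. Let
$T$ move along $r_j$ until $\ell_j$ vanishes, for $j=1,\dots,k$ in turn. If
the restriction of $v$ to $(\ell_1,\dots,\ell_k)$ is $(u,0,\dots,0)$, then the
restriction of its image under $T$ is $(\gamma u,0,\dots,0)$. Such a vector
$v\in V$ exists with $u\ne0$: applying the last $k-1$ factors of $T$ to
$P_{r_1}$ gives $u=(1-\gamma)P_{\ell_1r_1}$. Hence the powers of $T$ are
pairwise distinct.

(b) Let the rows be $\ell_1,\ell_2$ and the columns $r_1,r_2$, and scale their
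four common entries to $1$. The two rows differ in some column $r_3$. The
vector $v=P_{r_3}-P_{\ell_1r_3}P_{r_1}$ then has $v_{\ell_1}=0$ and
$v_{\ell_2}=\kappa\ne0$. Let $T$ move along $r_1$ until $\ell_2$ vanishes, and
then along $r_2$ until $\ell_1$ vanishes. This adds $\kappa(P_{r_2}-P_{r_1})$
to $v$, which leaves the entries $\ell_1$ and $\ell_2$ unchanged. So $T^n$
maps $v$ to $v+n\kappa(P_{r_2}-P_{r_1})$. The two columns differ, so these
vectors are pairwise distinct.

(c) The column space of the pivot on $(\rho,c)$ is $\{v\in V\mid v_\rho=0\}$,
with the entry $\rho$ omitted. Its move along $r$ is obtained in $P$ by
pinning $\rho$, moving along $r$, moving along $c$ and pinning $\rho$ again.
Its pin of $\ell$ is obtained by pinning $\rho$ and $\ell$. So every product
of its moves and pins is generated by those of $P$.
\end{proof}

A row or column is \emph{heavy} if it has at least three nonzero entries.

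\begin{lemma}\label{lem:heavy}
Let $P$ be a matrix over $\{0,\pm1\}$ with a connected graph, no two
proportional rows and no two proportional columns. If $P$ has a heavy row and
a heavy column, then it is wild.
\end{lemma}

\begin{proof}
We use induction on the number of rows. Choose a heavy row $\rho$ and a heavy
column $c$ at minimal distance in the graph.

\smallskip\noindent
\emph{Case 1: $\rho$ and $c$ are adjacent.}
Choose two further rows $\ell_1,\ell_2$ adjacent to $c$ and two further
columns $r_1,r_2$ adjacent to $\rho$. After changes of sign, the rows
$\rho,\ell_1,\ell_2$ and the columns $c,r_1,r_2$ meet in
\[
\begin{pmatrix}1&1&1\\1&p_{11}&p_{12}\\1&p_{21}&p_{22}\end{pmatrix}.
\]
If some $p_{ij}$ is $1$, or if two of the $p_{ij}$ in the same row or column
are $-1$, then Lemma~\ref{lem:wild}(b) applies. Otherwise consider the pivot
$P'$ on $(\rho,c)$. Its entries at $(\ell_i,r_j)$ are
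$p_{ij}-1\in\{-1,-2\}$, and those equal to $-2$ lie on one diagonal.

If there is an entry $-2$, the cycle $\ell_1,r_1,\ell_2,r_2$ has gain
$2^{\pm1}$ or $4^{\pm1}$ in $P'$. So $P'$ is wild by
Lemma~\ref{lem:wild}(a).

Otherwise all four entries are $-1$. The rows $\ell_1,\ell_2$ of $P'$ arise
from those of $P$ by subtracting the same row and deleting a column in which
they agree. They are therefore still different. Since they agree in a nonzero
entry, they are not proportional. The same argument applies to the columns
$r_1,r_2$, so $P'$ is wild by Lemma~\ref{lem:wild}(b). In both situations $P$
is wild by Lemma~\ref{lem:wild}(c).

\smallskip\noindent
\emph{Case 2: $\rho$ and $c$ are not adjacent.}
Take a shortest path $c=c_0,\ell_1,c_1,\ell_2,\dots,\ell_k=\rho$, where
$k\ge2$. By the choice of $\rho$ and $c$, its inner vertices have exactly two
neighbors. Also $P_{\ell_2c}=0$. The pivot $P'$ on $(\ell_1,c_1)$ deletes
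$\ell_1$ and $c_1$, changes the entry $(\ell_2,c)$ to $\pm1$, and changes
nothing else. So $P'$ is a matrix over $\{0,\pm1\}$ with a connected graph, in
which $\rho$ and $c$ are still heavy.

Suppose that two rows of $P'$ are proportional. One of them must be $\ell_2$,
because the other rows have only lost a zero entry. Call the second one
$\ell$. It is adjacent to $c$ in $P$. If $k=2$, then $\ell$ is heavy,
contradicting the choice of $\rho$ and $c$. If $k>2$, then $\ell$ is also
adjacent to $c_2$, which gives a shorter path.

Suppose that two columns of $P'$ are proportional. Likewise, one of them must
be $c$. The second one is then heavy and adjacent to $\ell_2$ in $P$. It is
closer to $\rho$ than $c$ is, again a contradiction.

Thus the induction hypothesis applies to $P'$, and $P$ is wild by
Lemma~\ref{lem:wild}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Lemma~\ref{lem:tame} gives one direction. Conversely, suppose that $P$ is not
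wild, and consider a block. The block is not wild either. It has no
proportional rows or columns, because $R$ spans $\RR^d$ and $G$ spans the dual
space. Scale it so that the entries on a spanning tree of its graph are $1$.
Each other nonzero entry closes a cycle with the tree, so it is $\pm1$ by
Lemma~\ref{lem:wild}(a). By Lemma~\ref{lem:heavy}, the block has no heavy row
or no heavy column. Hence it has potential type or flow type.

Scaling along a spanning tree, inspecting the entries and counting the nonzero
ones takes polynomial time. The last assertion follows from
Theorem~\ref{thm:main}.
\end{proof}

\section{Recursive hybrid systems with call by value}

A pushdown system \emph{with call by value} may store the current valuation
when it pushes a symbol. If it does, the matching pop replaces the current
valuation by the stored one. Each call thus passes either all variables by
value or all by reference. This is the glitch-free recursion
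of~\cite{TW10,KMT15}, which is known to be decidable for clocks and for two
stopwatches, and undecidable for three stopwatches. We now classify it for all
constant-rate architectures.

A finite set of steps of $\Ar(R,G)$ makes $\RR^d$ a labeled transition system.
We say that $\Ar(R,G)$ \emph{has finite bisimulations} if bisimilarity has
finite index in each of these transition systems.

\begin{theorem}\label{thm:value}
For a constant-rate architecture $\Ar(R,G)$, the following are equivalent.
\begin{enumerate}
\item Every block of the slope matrix has potential type.
\item The architecture has finite bisimulations.
\item Emptiness is decidable for pushdown systems with call by value over
$\Ar(R,G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). We use a signed version of the regions of~\cite{AD94}. Scale $P$
as in the definition of potential type, and make all endpoints integers.
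Identify a valuation with $P\tau$, where $\tau\in\RR^R$.

Let $h$ be an increasing bijection of $\RR$ with $h(t+1)=h(t)+1$ and
$h(-t)=-h(t)$. It preserves every comparison of $\pm a$ or $\pm a\pm b$ with
an integer. Relate $P\tau$ to $Ph(\tau)$ for all such $h$, applied
coordinatewise. This relation is reflexive and symmetric, and related
valuations satisfy the same guards. An evolution of duration $t$ along $r$
from $P\tau$ is matched by one of duration $h(\tau_r+t)-h(\tau_r)$ from
$Ph(\tau)$. The two durations lie in the same intervals, and the resulting
valuations are related. A restart is matched by a restart to the same
valuation. So the relation is a bisimulation.

Suppose that $\tau$ and $\tau'$ satisfy the same comparisons of
$\pm\tau_r\pm\tau_s$ with integers, where $r=s$ is allowed. Then
$\pm\tau_r+k\mapsto\pm\tau'_r+k$, for $k\in\ZZ$, is an increasing bijection
between two discrete sets. Its piecewise linear extension is a map $h$ as
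above with $h(\tau)=\tau'$. The valuations in a bounded box have preimages
$\tau$ in a bounded set, where only finitely many combinations of comparisons
occur. Outside a sufficiently large box no step is enabled. This proves~(2).

Since bisimilarity has finite index, partition refinement terminates, and it
computes the quotient using quantifier elimination for linear real arithmetic.
Replace valuations by their classes, both in the control state and on the
stack. By the bisimulation property, every run of the resulting pushdown
automaton lifts step by step to a run of the system, and conversely. This
proves~(3).

\smallskip
Now assume that (1) fails. If some block has neither type, then
Theorems~\ref{thm:main} and~\ref{thm:rates} refute (3). They also refute~(2),
since a finite bisimulation quotient is a finite automaton for realizability.

Otherwise some block has flow type and a heavy row $\rho$. Scale it to have
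entries $0,\pm1$, with $\rho(r_1)=\rho(r_2)=\rho(r_3)=1$ for three rates. At
most one of these three columns has support $\{\rho\}$. So we may assume that
$r_1$ has support $\{\rho,a\}$ with $a(r_1)=1$, and that $r_2$ has support
$\{\rho,b\}$, where $a,b\neq\rho$ and possibly $b=a$. Put $\ell=\rho-a$. Then
$\ell(r_1)=0$. For $j=2,3$ we have $\ell(r_j)\ne0$, since $a(r_j)=1$ would
give $r_j=r_1$.

We claim that $\ell$ is not proportional to a form in $G$. Such a form is
nonzero on $r_2$ and zero on $r_1$, so it must be $b$, with $b\ne a$. Then
$b(r_3)\ne0$, so $r_2$ and $r_3$ both have support $\{\rho,b\}$. Hence
$\ell(r_2)=\ell(r_3)=1$, so $b(r_2)=b(r_3)$ and $r_2=r_3$. This contradiction
proves the claim.

In the slope matrix of $\Ar'=\Ar(R,G\cup\{\ell\})$, the row $\rho$ and the
column $r_2$ are adjacent and heavy. By Theorems~\ref{thm:main}
and~\ref{thm:rates}, pushdown emptiness over $\Ar'$ is undecidable, and
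realizability is not regular for some finite set of its steps.

Given finitely many steps of $\Ar'$, fix a box containing all their source and
target valuations. For an interval $I$, the \emph{probe} of $I$ is the step of
$\Ar(R,G)$ that starts in this box, evolves along $r_1$, and ends with $a=0$
and $\rho\in I$. Its other intervals are chosen large enough to impose no
further condition. As $\ell$ is constant along $r_1$, the probe is enabled at
a valuation $x$ in the box iff $\ell(x)\in I$.

A test of $\ell$ can therefore be replaced by a call by value that executes a
probe and returns. This reduces pushdown emptiness over $\Ar'$ to the problem
in~(3), so (3) fails.

Finally, remove the tests of $\ell$ from the given steps and add the
corresponding probes. Bisimilar valuations enable the same probes. A finite
bisimulation quotient would thus give a finite automaton for realizability of
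the original steps: it follows each step without its tests of $\ell$, and
checks that the two probes are enabled in the source and target classes. This
is impossible for some finite set of steps of $\Ar'$, so (2) fails.
\end{proof}

\section{Conclusion}

For bounded variables and reversible architectures, one decidable algebraic
condition governs regularity of realizability, termination of polyhedral
forward analysis and decidability of pushdown emptiness. For constant rates it
leaves two families, related by transposition, and only the potential family
has region constructions in general. In this setting, the separation of
realizability from control proposed in~\cite{AGK18} reaches every decidable
pushdown case, including cases that finite bisimulations cannot reach.

Several questions remain. We have not classified finite-state emptiness over a
single copy of an architecture; by Remark~\ref{rem:sharp}, the answer must be
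different. The same remark shows that architectures without converses need a
finer invariant than finiteness of the semigroup. Rectangular flows call for a
version in which some expressions may be bounded on one side only, presumably
with cones in place of subspaces. Finally, our general test for finiteness
comes with no complexity bound, and we have no explicit list of the finite
cases with several modes.

\end{document}
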